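# The Minimax Limit of Weak-to-Strong Generalization in ReLU Random Feature Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A student trained by early-stopped gradient flow on the labels of a random feature teacher can at best square the teacher's error. We determine the best error attainable by any student. The teacher is an optimally trained ReLU network with $m=d^\alpha$ random features on the sphere. The target is a spherical harmonic of degree $k<\alpha$, from a space of dimension $N\asymp d^k$, and the teacher error is $\ell=N/m$ up to a factor $d^{o(1)}$. The student observes the teacher's predictions in white noise, with effective sample size $n=d^\beta$, $\beta>k$. We prove, with no universality assumption, that the minimax student error is

$$
d^{o(1)}\Big(\frac Nn+\min\Big\{\ell^3,\ d\ell\,\frac Nn\Big\}\Big).
$$

Thus weak labels give the same error exponent as true labels at every polynomial sample size if and only if $\alpha\ge k+1$. For narrower teachers, the optimal error stalls at the cube of the teacher error. It falls again once the student can locate the teacher's individual neurons. This last phase does not exist in the Gaussian equivalent model.

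## 1 Introduction

How much of the ground truth survives in the labels of a weak teacher? Burns et al. (2024) found that a strong model trained on such labels can outperform its supervisor, a phenomenon called *weak-to-strong generalization*. They asked how much of the gap to training on true labels can be closed. An answer requires separating the errors caused by the student's training rule from the information that the teacher has destroyed.

Random feature networks are a natural place to do this. Medvedev et al. (2025) proved that early stopping, and a wider class of shrinking rules, cannot improve on an optimally trained teacher more than quadratically. Oliveira and Paquette (2026) showed that ReLU networks attain this limit, assuming Gaussian universality and the accuracy of their deterministic equivalents. In their bias–variance decomposition, the quadratic floor comes entirely from the bias, while the variance at their stopping time is only of cubic order. This raises two questions. Can the bias be removed? And is the variance lost information, or can a student undo it too?

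We answer both in the ReLU model itself. The bias is removed by one scalar. The variance is an obstacle to every student over an explicit range of sample sizes, and it can be decoded beyond that range.

**Our contributions.**

- **Cubic improvement.** Normalizing the early-stopped student makes its error the cube of the teacher error. No student that is linear in the labels has a better exponent (Theorem 1).
- **The minimax error.** Our main result gives matching upper and lower bounds over all students, for all polynomial widths and sample sizes above $d^k$ (Theorem 2). It identifies three phases and the critical teacher width $d^{k+1}$.
- **A failure of Gaussian universality.** For Gaussian features with the same covariance, no student beats the cubic rate, even with noiseless access to the teacher (Theorem 3).

**Related work.** Charikar et al. (2024) bound the student's gain by its disagreement with the teacher. Ildiz et al. (2025), Moniri and Hassani (2025), Wu et al. (2026) and Zeinalpour and Najafi (2026) compute the errors of two-stage ridge and ridgeless procedures. These works, like the two above, concern specified families of training rules. Li and Cai (2026) study what unlabeled data identify when each supervisor is a *known* linear map of the target. Here that map is random and hidden, and the cost of learning it determines the rate. Nguyen and Barbier (2026) study the Bayes-optimal error of learning a wide teacher network itself, whereas we estimate the function that the teacher was fitted to.

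Our lower bound is a van Trees inequality (Gill and Levit, 1995) along vector fields that move the target and the teacher's neurons together. The upper bound uses several known ideas: recovery of neurons from tensors (Zhong et al., 2017; Mondelli and Montanari, 2019), simulation–extrapolation (Cook and Stefanski, 1994), and alternating minimization for mixed regression (Yi et al., 2014). Reading information out of a network's optimality conditions is also the principle behind the data reconstruction method of Haim et al. (2022).

**Notation.** Limits are taken as $d\to\infty$, with $k,\alpha,\beta$ fixed. Constants in $\lesssim$ and $\asymp$ do not depend on $d$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-D})$ for every $D$. We write $X\prec Z$ if, for every $\varepsilon>0$, $|X|\le d^\varepsilon Z$ w.o.p. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

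## 2 Problem setup

We work in $L^2$ of the uniform probability measure on $\mathbb S^{d-1}$. Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$, with dimension $N_j$ and orthogonal projector $\Pi_j$. Fix $k\in\{1,2,4,6,\dots\}$. These are the positive degrees that ReLU features can represent. Put $N=N_k$ and $\Pi=\Pi_k$. The target $f$ is a unit vector of $\mathcal H_k$.

**Teacher.** The features are $\psi_u(x)=\sqrt{2d}\,\langle u,x\rangle_+$. Draw $U=(u_1,\dots,u_m)$ independently and uniformly on the sphere, with $m=\lfloor d^\alpha\rfloor$ and $\alpha>k$. The teacher

$$
g=\sum_{i=1}^m a_i\psi_{u_i}
$$

minimizes $\|g-f\|^2$ over $a\in\mathbb R^m$. We set

$$
\mathcal L_{\rm TE}=\|g-f\|^2,\qquad L=\mathbb E\,\mathcal L_{\rm TE},\qquad \ell=N/m .
$$

By rotation invariance, $L$ does not depend on $f$. The operator $(Th)(u)=\langle\psi_u,h\rangle$ acts on $\mathcal H_j$ as a scalar $\sigma_j$, and $T^2$ is the population kernel operator.

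**Student.** The student observes

$$
Y(h)=\langle g,h\rangle+n^{-1/2}W(h),\qquad h\in L^2,
\tag{2.1}
$$

where $W$ is a standard Gaussian white noise independent of $U$. This is the usual continuous counterpart of $n$ labels with unit noise variance. The case $n=\infty$ is the population access assumed by Medvedev et al. and by Oliveira and Paquette.

A student is any measurable, possibly randomized, function $\hat f$ of $Y$. It may depend on $d,k,m,n$, but it does not see $U$ or $a$. The minimax error is

$$
\mathcal R=\inf_{\hat f}\ \sup_{f\in\mathcal H_k,\ \|f\|=1}\ \mathbb E_{U,W}\|\hat f-f\|^2 .
$$

With true labels, that is, with $f$ in place of $g$ in (2.1), the minimax error is of order $N/n$ for $n\ge N$.

## 3 Cubic improvement

The infinitely wide student trained by population gradient flow is $f_t=(I-e^{-tT^2})g$. We use the stopping time of Oliveira and Paquette, $t=(2\alpha-k)\log d/\sigma_k^2$.

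**Theorem 1 (The limit for linear students).** Let $\alpha>k$.

1. We have $\mathcal L_{\rm TE}\prec\ell$, and $\mathcal L_{\rm TE}\gtrsim\ell$ w.o.p.
2. We have $\|f_t-(1-L)f\|^2\prec\ell^3$. Hence both $f_t/(1-L)$ and $f_t/\|f_t\|$ have squared error $\prec\ell^3$.
3. Every deterministic bounded linear operator $\Gamma$ on $L^2$ satisfies $\sup_f\mathbb E\|\Gamma g-f\|^2\gtrsim\ell^3$.

The proof is in Appendix B. Part 2 says that the quadratic error of $f_t$ is an error of length, while its direction is accurate to cubic order. There is no conflict with the quadratic lower bound, because the correction expands the predictor. Part 3 covers population training with any fixed kernel, ridge penalty, momentum or step-size schedule, and any chain of such students.

## 4 The minimax error and the phase diagram

**Theorem 2 (The limit for all students).** Let $\alpha>k$ and $n=d^\beta$ with $\beta>k$. Then

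$$
\mathcal R=d^{o(1)}\Big(\frac Nn+\min\Big\{\ell^3,\ d\ell\,\frac Nn\Big\}\Big).
$$

The lower bound is proved in Appendix C and the upper bound in Appendix D. The formula has three phases.

| Phase | Region | $\mathcal R$, up to $d^{o(1)}$ |
|---|---|---|
| True-label rate | $\alpha\ge k+1$, or $\beta\le3\alpha-2k$ | $d^{k-\beta}$ |
| Cubic plateau | $\alpha<k+1$ and $3\alpha-2k\le\beta\le2\alpha-k+1$ | $d^{-3(\alpha-k)}$ |
| Decoding | $\alpha<k+1$ and $\beta\ge2\alpha-k+1$ | $d^{k+1-\alpha}\,d^{k-\beta}$ |

A teacher with $\alpha\ge k+1$ therefore costs nothing in the exponent, even when $N/n$ is far below its own error. In the decoding phase, one weak label is worth about $m/(dN)$ true labels.

For example, take a linear target and $m=d^{3/2}$. The teacher error is about $d^{-1/2}$, and early stopping gives about $d^{-1}$. The optimal error follows $d/n$ until $n=d^{5/2}$, stays at $d^{-3/2}$ until $n=d^3$, and then follows $d^{3/2}/n$.

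If $\beta<k$, then $\mathcal R\to1$ by (C.2) below. If $\alpha<k$, then $\mathcal R\ge1-m/N\to1$, since, given $U$, the teacher depends on only $m$ linear functionals of $f$.

### 4.1 The zero-set mechanism

Define the smoothed residual $\rho=T(f-g)$. The teacher's normal equations read

$$
\rho(u_i)=0,\qquad i=1,\dots,m .
\tag{4.1}
$$

The following heuristic explains how (4.1) produces both bounds.

A student who knew $u_i$ would have the exact equation $\sigma_kf(u_i)=Tg(u_i)$. The weights $a_i$ have typical size $a_*=\sqrt N/m$, so a neuron can be located to distance $\eta=\sqrt{d/n}/a_*$. This becomes small at $n=dm^2/N$, which is where the plateau ends. Solving the $m$ resulting noisy equations gives squared error $N/n+\eta^2\ell^3$, and $\eta^2\ell^3=d\ell N/n$.

Conversely, a perturbation of $f$ moves the zero set of $\rho$. If the neurons slide along with it, then (4.1) continues to hold with almost the same weights, and the labels hardly change. The student cannot distinguish this joint motion from the randomness of the features and the noise.

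## 5 Gaussian universality fails for the optimal student

In the Gaussian equivalent model, the $\psi_{u_i}$ are replaced by independent centered Gaussian elements of $L^2$ with covariance $T^2$.

**Theorem 3 (The Gaussian plateau never ends).** Let $\alpha>k$. In the Gaussian equivalent model, $\mathcal R\gtrsim\ell^3$ for every $n\le\infty$.

The proof is in Appendix E. By Theorem 2, the ReLU model with $n=\infty$ has $\mathcal R=O(d^{-D})$ for every $D$. So the kernel spectrum does not determine the value of a teacher's labels. This does not contradict the universality assumption of Oliveira and Paquette, which concerns gradient flow.

## 6 Conclusions and further discussion

The quadratic limit is a property of shrinking rules. The cubic limit holds for all linear students, and for all students on the plateau. Beyond the plateau, the teacher's high-frequency errors become useful, because they reveal which equations the teacher solved.

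Our results determine exponents for pure harmonic targets, and do not give constants. The decoder uses an exhaustive search, so the limit for polynomial-time students remains open. The lower bound of Theorem 2, and the upper bound $N/n+\ell^3$, also hold for $n$ independent samples $(x,g(x)+z)$ with $x$ uniform and $z\sim\mathcal N(0,1)$, as noted in the proofs. We analyze the decoder only in the model (2.1).

# Supplementary material

Appendix A collects estimates on the teacher. Appendix B proves Theorem 1, Appendices C and D prove Theorem 2, and Appendix E proves Theorem 3.

## A Estimates for the teacher

### A.1 Standard facts

Gradients and divergences are taken on the sphere. Let $\lambda_j=j(j+d-2)$ be the Laplace eigenvalue on $\mathcal H_j$. Let $p_j$ be the Gegenbauer polynomial with $p_j(1)=1$, so that $N_jp_j(\langle u,v\rangle)$ is the kernel of $\Pi_j$. For fixed $j$,

$$
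N_j\asymp d^j,\qquad |p_j(t)|\lesssim(|t|+d^{-1/2})^j .
\tag{A.1}
$$

An orthonormal basis $\phi_1,\dots,\phi_N$ of $\mathcal H_k$ satisfies $\sum_l\phi_l(u)^2=N$. Also, $\sum_l\nabla\phi_l(u)\otimes\nabla\phi_l(u)$ is $N\lambda_k/(d-1)$ times the identity of the tangent space.

For ReLU, $\sigma_j=0$ for odd $j\ge3$, and $N_j\sigma_j^2\asymp1$ for every other fixed $j$ (see Oliveira and Paquette, 2026, Appendix C). If unit vectors $u,v$ form an angle $\vartheta$, then

$$
\langle\psi_u,\psi_v\rangle=\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big)/\pi .
\tag{A.2}
$$

The map $u\mapsto\psi_u$ is $C^1$ into $L^2$. Its derivative $\partial\psi_u[v](x)=\sqrt{2d}\,\mathbf 1\{\langle u,x\rangle>0\}\langle v,x\rangle$ has norm $|v|$. It follows that

$$
\sum_jN_j\sigma_j^2=1,\qquad\sum_jN_j\sigma_j^2\lambda_j=d-1 .
\tag{A.3}
$$

We use three probabilistic tools.

**Bernstein's inequality** (Minsker, 2017). Let $X_1,\dots,X_m$ be i.i.d. in a Hilbert space, with $\|X_i\|^2\le b$, $\|\mathbb EX_i\otimes X_i\|\le v$ and $b/v\le d^{O(1)}$. Then

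$$
\Big\|\sum_i(X_i\otimes X_i-\mathbb EX_i\otimes X_i)\Big\|\prec b+\sqrt{mbv}.
$$

**Burkholder's inequality** (Burkholder, 1988). Let $Z$ be a Hilbert-valued function of $m$ independent variables, and let $Z^{(i)}$ not depend on the $i$th one. Applied to the Doob martingale, the inequality gives, for $p\ge2$,

$$
\|Z-\mathbb EZ\|_{L^p}\le C_p\Big(\sum_i\|Z-Z^{(i)}\|_{L^p}^2\Big)^{1/2}.
$$

For polynomially bounded variables, a bound $\prec b$ with deterministic $b\ge d^{-O(1)}$ is equivalent to the same bound on every $L^p$ norm. Thus $\|Z-Z^{(i)}\|\prec b$ implies $\|Z-\mathbb EZ\|\prec\sqrt m\,b$.

**Polynomials on the sphere.** A polynomial $F$ of fixed degree satisfies $\|F\|_{L^p}\le C_p\|F\|_{L^2}$ (Beckner, 1992). By Minkowski's inequality, this extends to Hilbert-valued $F$. A unit $\phi\in\mathcal H_j$, $j\ge1$, satisfies $\mathbb P(|\phi(u)|\le t)\le C_jt^{1/j}$. This follows from the Gaussian inequality of Carbery and Wright (2001) by homogeneity.

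**Lemma 1 (A fresh neuron).** Let $u$ be uniform on the sphere. Let $\Gamma$ be an operator from $L^2$ to a Hilbert space, independent of $u$, with $\|\Gamma\|_F\le d^{O(1)}$. For every $D$,

$$
\|\Gamma\psi_u\|\prec\|\Gamma T\|_F+d^{-D},\qquad
\|\Gamma\,\partial\psi_u\|_F\prec\sqrt d\,\|\Gamma T\|_F+d^{-D},
$$

where $\partial\psi_u$ is restricted to the tangent space.

*Proof.* Split $\psi_u$ at a fixed degree $J$. The low-degree parts of the two quantities are polynomials in $u$, with second moments at most $\|\Gamma T\|_F^2$ and $\lambda_J\|\Gamma T\|_F^2$. Moment equivalence bounds them. By (A.3), the high-degree parts have second moments at most $d\|\Gamma\|_F^2/N_J$. This is below any prescribed power of $d$ when $J$ is large, so Markov's inequality finishes the proof. ∎

The next lemma is a version of the small-ball method (Koltchinskii and Mendelson, 2015).

**Lemma 2 (Subsets of neurons).** Let $j\in\{1,k\}$. W.o.p., the following hold for all unit $\phi\in\mathcal H_j$, all $B\subset[m]$ and all $\kappa\in[\ell^{1/4},1]$:

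1. If $|B|\ge\kappa m$, then $\sum_{i\in B}\phi(u_i)^2\gtrsim\kappa^{2k+1}m$.
2. If $|B|\le\kappa m$, then $\sum_{i\in B}\phi(u_i)^2\lesssim\sqrt\kappa\,m$.

*Proof.* The sets $\{|\phi|\le t\}$ form a class of VC dimension $O(N)$. Hence w.o.p. all their empirical frequencies are within $\ell^{1/3}$ of their probabilities. For $t=(c\kappa)^j$ with $c$ small, at most $\kappa m/2$ indices then have $|\phi(u_i)|\le t$. This proves part 1.

Integrating over levels gives $m^{-1}\sum_i\min\{\phi(u_i)^2,M\}\ge1-C/M-M\ell^{1/3}$. Bernstein's inequality gives $m^{-1}\sum_i\phi(u_i)^2\le1+\ell^{1/3}$. Therefore

$$
\frac1m\sum_{i\in B}\phi(u_i)^2\le M\kappa+\frac CM+(M+1)\ell^{1/3}.
$$

Take $M=\kappa^{-1/2}$. ∎

### A.2 The residual projector

Let $Sb=\sum_ib_i\psi_{u_i}$ and $G=S^*S$. The matrix $G$ is almost surely invertible. Put $Q=I-SG^{-1}S^*$, so that $f-g=Qf$. A superscript $(i)$ means that neuron $i$ is removed. With $q_i=Q^{(i)}\psi_{u_i}$, Gram–Schmidt gives

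$$
Q=Q^{(i)}-\frac{q_i\otimes q_i}{\|q_i\|^2},\qquad
a_i=\frac{\langle f,q_i\rangle}{\|q_i\|^2},\qquad
Qf=Q^{(i)}f-a_iq_i .
\tag{A.4}
$$

The operator $\mathbb EQ$ commutes with rotations, so $\mathbb EQf=Lf$ by Schur's lemma. Likewise $\mathbb EQ^{(i)}f=L'f$, where $L'$ is the mean error with $m-1$ neurons.

Call a family of unit vectors *incoherent* if all its pairwise inner products are at most $d^{-1/4}$ in absolute value. The family $U$ is incoherent w.o.p. Set

$$
a_*=\sqrt N/m=\sqrt{\ell/m},\qquad\Omega=(I+mT^2)^{-1/2}.
$$

**Lemma 3 (Teacher estimates).** The following hold uniformly in $f$, and also after removing one or two neurons.

1. If $U$ is incoherent, then $G\succeq cI$, and so $c\le\|q_i\|^2\le1$. The Gram matrix of the even parts of the features is also $\succeq cI$.
2. We have $\sup_h\|Qh\|/\|\Omega h\|\prec1$, $\|QT\|^2\prec1/m$ and $\|TSG^{-1}\|^2\prec1/m$.
3. We have $\mathcal L_{\rm TE}\prec\ell$, and w.o.p. $\mathcal L_{\rm TE}\gtrsim|a|^2\gtrsim\ell$. In particular, $\ell\lesssim L,L'\prec\ell$.
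4. We have $|a_i|\prec a_*$ and $\|\Pi q_i\|\prec\ell$.
5. We have $\|T^2(Qf-Lf)\|\prec\sqrt\ell/m$.

*Proof.* (1) Fix an even $J>4\alpha$. The Gram matrix of the $\Pi_J\psi_{u_i}$ is $N_J\sigma_J^2[p_J(\langle u_i,u_j\rangle)]_{ij}$. By (A.1), its off-diagonal row sums are $o(1)$, so it is $\succeq cI$. Both matrices in the statement dominate it.

(2) Put $\mu=d^\varepsilon/m$ and apply Bernstein's inequality to $(T^2+\mu)^{-1/2}\psi_{u_i}$. This gives $T^2+\mu\preceq2(SS^*/m+\mu)$ w.o.p., as in Bach (2017). Hence

$$
I+mT^2\preceq2d^\varepsilon(I+SS^*),\qquad Q\preceq(I+SS^*)^{-1}\preceq2d^\varepsilon\Omega^2 .
$$

The first two claims follow. For the third, use $m\|TSG^{-1}b\|^2\le2d^\varepsilon(b^\top G^{-1}b+|b|^2)$.

(3) Since $f=Tf/\sigma_k$, part 2 gives $\|Qf\|^2\prec\ell$. The proof of part 1 gives $\|Qf\|^2\ge\|\Pi_Jg\|^2\gtrsim|a|^2$. Finally, by Lemma 2, w.o.p.

$$
\tfrac12\le\langle f,g\rangle=\sigma_k\sum_ia_if(u_i)\lesssim|a|/\sqrt\ell .
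$$

(4) By part 2, $\|TQ^{(i)}T\|\prec1/m$. Using $\|T\|_F=1$, we obtain

$$
\|TQ^{(i)}f\|\prec a_*,\qquad\|\Pi Q^{(i)}T\|_F\prec\ell,\qquad\|T^2Q^{(i)}T\|_F\prec1/m .
\tag{A.5}
$$

Lemma 1 now gives both claims, and also $\|T^2q_i\|\prec1/m$.

(5) Removing neuron $i$ changes $T^2Qf$ by $a_iT^2q_i$, whose norm is $\prec a_*/m$. Apply Burkholder's inequality. ∎

## B Linear students

*Proof of Theorem 1.* Part 1 is Lemma 3(3).

For part 2, write $g=(1-L)f-(Qf-Lf)$. Since $1-e^{-x}\le x$, Lemma 3(5) gives

$$
\|f_t-(1-L)f\|\le e^{-t\sigma_k^2}+t\,\|T^2(Qf-Lf)\|\prec\ell^{3/2}.
$$

For part 3, average the error over a uniform unit $f\in\mathcal H_k$. The result is convex in $\Gamma$ and invariant under conjugation by rotations. We may therefore assume that $\Gamma$ commutes with rotations, and so acts on $\mathcal H_k$ as a scalar $b$. Let $A=\Pi Q\Pi$, viewed on $\mathcal H_k$, and let $v=N^{-1}\mathbb E\|A-LI\|_F^2$. The average error is at least

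$$
\big(b(1-L)-1\big)^2+b^2v\ \ge\ \frac v{(1-L)^2+v}\ \ge\ v .
$$

The last step uses $0\preceq A\preceq I$.

Put $M(u)=\mathbb E[\Pi q_1\otimes\Pi q_1/\|q_1\|^2\mid u_1=u]$. The centered conditional expectations of $A$ given the individual $u_i$ are orthogonal. By (A.4),

$$
v\ge\frac mN\,\mathbb E\|M(u_1)-\mathbb EM\|_F^2 .
$$

We have $\|q_1\|\le1$ and $\mathbb E[\Pi q_1\mid u_1=u]=L'\Pi\psi_u$. Jensen's inequality therefore gives $\|M(u)\|\ge L'^2N\sigma_k^2\gtrsim\ell^2$. On the other hand, $\mathbb EM$ is scalar with trace $\prec\ell^2$, so $\|\mathbb EM\|\prec\ell^2/N$. Hence $v\gtrsim\ell^3$. ∎

Write $\Pi Y=\sum_lY(\phi_l)\phi_l$. Lemma 3(5) also gives

$$
\Big\|\frac{\Pi Y}{1-L}-f\Big\|^2\prec\ell^3+\frac Nn ,
\tag{B.1}
$$

and the same bound holds in expectation. With $n$ noisy samples, replace $\Pi Y$ by the empirical harmonic coefficients, whose total variance is at most $2N/n$.

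## C The lower bound

In this appendix, $f$ is uniform on the unit sphere of $\mathcal H_k$ and independent of $U$. We may assume that $\hat f$ lies in the unit ball of $\mathcal H_k$.

### C.1 An information inequality

Let $\phi_l^\perp=\phi_l-\langle\phi_l,f\rangle f$. Let $X_1,\dots,X_N$ be smooth vector fields on the product of spheres where $(f,U)$ lives. Suppose that the $f$-component of $X_l$ is $\chi(U)\phi_l^\perp$, and that $g$ has a bounded derivative $X_lg$ along $X_l$.

The score of (2.1) along $X_l$ is $\sqrt n\,W(X_lg)$. Integration by parts gives

$$
\sum_l\mathbb E\Big[\langle\hat f-f,\phi_l\rangle\big(\operatorname{div}X_l+\sqrt n\,W(X_lg)\big)\Big]
=\sum_l\mathbb E\,X_l\langle f,\phi_l\rangle=(N-1)\,\mathbb E\chi .
$$

By Cauchy–Schwarz,

$$
\mathcal R\ge\frac{(N-1)^2(\mathbb E\chi)^2}{\sum_l\mathbb E(\operatorname{div}X_l)^2+n\sum_l\mathbb E\|X_lg\|^2}.
\tag{C.1}
$$

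For $n$ noisy samples, the score is also centered with variance $n\|X_lg\|^2$, so (C.1) holds there too.

First take $\chi=1$ and keep $U$ fixed. Then $\operatorname{div}X_l=-(N-1)\langle f,\phi_l\rangle$ and $\|X_lg\|\le\|\phi_l^\perp\|$. Thus, for every $m$ and $n$,

$$
\mathcal R\ge\frac{N-1}{N-1+n}.
\tag{C.2}
$$

This proves the lower bound when $\alpha\ge k+1$. For the rest of the appendix we assume $k<\alpha<k+1$, so that $d\ell\to\infty$.

### C.2 Sliding the neurons

Let $\chi=\prod_{i<j}\chi_0(d^{1/4}\langle u_i,u_j\rangle)$, where $\chi_0:\mathbb R\to[0,1]$ is smooth, equals $1$ on $[-\frac12,\frac12]$, and vanishes outside $[-1,1]$. W.o.p., $\chi=1$ and $\nabla\chi=0$. On the support of $\chi$, Lemma 3(1) makes all quantities below polynomially bounded.

Define $X_l=\chi\cdot(\phi_l^\perp,v_{l1},\dots,v_{lm})$, with neuron velocities

$$
v_{li}=-\frac{\phi_l^\perp(u_i)\,\nabla f(u_i)}{L'\lambda_k}.
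$$

Given $f$, the variables $\operatorname{div}(\phi_l^\perp\nabla f)(u_i)$ are centered and independent over $i$. Moreover, $\operatorname{div}(\phi\nabla f)=\nabla\phi\cdot\nabla f-\lambda_k\phi f$, so $\sum_l\|\operatorname{div}(\phi_l^\perp\nabla f)\|^2\lesssim Nd^2$. Therefore

$$
\sum_l\mathbb E(\operatorname{div}X_l)^2\lesssim N^2+Nm/\ell^2\lesssim Nm/\ell^2 .
\tag{C.3}
$$

Differentiating $g=Sa$ and $S^*(f-g)=0$ gives

$$
\dot g=Q\dot Sa+SG^{-1}\big(S^*\dot f+\dot S^*Qf\big).
$$

In the direction $(\phi_l^\perp,v_{l1},\dots,v_{lm})$, the $i$th entry of the bracket is $\phi_l^\perp(u_i)e_i$, where

$$
e_i=\sigma_k-\frac{\nabla\rho(u_i)\cdot\nabla f(u_i)}{L'\lambda_k}.
$$

Both terms of $\dot g$ are linear in $\phi_l^\perp$. Replacing $\phi_l^\perp$ by $\phi_l$ can only increase the sum of their squared norms over $l$. Thus

$$
\sum_l\|X_lg\|^2\lesssim\frac{\chi^2}{(d\ell)^2}\sum_l\Big\|Q\sum_ia_i\phi_l(u_i)\,\partial\psi_{u_i}[\nabla f(u_i)]\Big\|^2+\chi^2N\sum_ie_i^2 .
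\tag{C.4}
$$

The next lemma says that the chosen velocities follow the zero set of $\rho$.

**Lemma 4.** We have $\mathbb E\chi^2e_i^2\prec1/(Nd)$.

*Proof.* Write $u=u_i$. It suffices to show that $\chi\,(\nabla\rho(u)\cdot\nabla f(u)-\sigma_kL'\lambda_k)$ has root mean square $\prec a_*\sqrt d=\ell\sqrt{d/N}$. By (A.4),

$$
\nabla\rho(u)\cdot\nabla f(u)=\nabla(TQ^{(i)}f)(u)\cdot\nabla f(u)-a_i\langle q_i,\partial\psi_u[\nabla f(u)]\rangle .
$$

The last term is at most $|a_i||\nabla f(u)|\prec a_*\sqrt d$.

The first term is the quadratic form $\langle f,D_1^*D_2f\rangle$, where $D_1=(\partial\psi_u)^*Q^{(i)}\Pi$ and $D_2\phi=\nabla\phi(u)$. Lemma 1 and (A.5) give $\|D_1\|_F\prec\ell\sqrt d$, and $\|D_2\|\lesssim\sqrt N$. The standard deviation of the form over $f$ is thus at most $2\|D_1^*D_2\|_F/N\prec\ell\sqrt{d/N}$.

Its mean over $f$ is

$$
b=\frac1N\sum_l\nabla(TQ^{(i)}\phi_l)(u)\cdot\nabla\phi_l(u),
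$$

and $\mathbb E[b\mid u]=\sigma_kL'\lambda_k$. Remove a second neuron $j$, and put $q=Q^{(ij)}\psi_{u_j}$, which is independent of $u$. By (A.4), $b$ changes by

$$
\frac{\nabla(Tq)(u)\cdot\nabla(\Pi q)(u)}{N\|q\|^2}\prec\frac{\sqrt{d/m}\cdot\ell\sqrt d}N .
$$

Here we used Lemma 1 with $\|Tq\|\prec m^{-1/2}$ and $\|\Pi q\|\prec\ell$. Burkholder's inequality, conditionally on $u$, gives $b-\mathbb E[b\mid u]\prec d\ell/N\lesssim\ell\sqrt{d/N}$. ∎

For the first term of (C.4), we view the teacher's weights as a quadrature rule.

**Lemma 5.** Fix $f$. Let $\Psi$ be a deterministic, polynomially bounded, Hilbert-valued function on the sphere. Suppose that $\|\Psi(u)\|\prec b$ for uniform $u$, where $b\ge1$. Then

$$
\Big\|\chi\sum_ia_i\Psi(u_i)\Big\|\prec\sqrt\ell\,b+\sqrt N\,\big\|\mathbb E_uf(u)\Psi(u)\big\| .
$$

*Proof.* The map sending $f$ to the function $u\mapsto\mathbb E[\chi a_1\mid u_1=u]$ is linear and commutes with rotations. It therefore equals $cf$ for a scalar $c$. Pairing with $Tf$ gives $mc\sigma_k=\mathbb E\chi\langle g,f\rangle\in[0,1]$. The mean of the sum is $mc\,\mathbb E_uf(u)\Psi(u)$, and $|mc|\lesssim\sqrt N$.

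For the fluctuation, remove neuron $i$ from both the teacher and the cutoff. By (A.4), the other weights satisfy $(a_j)_{j\ne i}=a^{(i)}-a_i(G^{(i)})^{-1}S^{(i)*}\psi_{u_i}$. So w.o.p. the sum changes by $a_i(\Psi(u_i)-\Gamma\psi_{u_i})$, where

$$
\Gamma h=\sum_{j\ne i}\big[(G^{(i)})^{-1}S^{(i)*}h\big]_j\Psi(u_j).
$$

Lemma 3(2) gives $\|\Gamma T\|_F^2\prec m^{-1}\sum_{j\ne i}\|\Psi(u_j)\|^2\prec b^2$. By Lemma 1, the change is $\prec a_*b$. Apply Burkholder's inequality. ∎

**Lemma 6.** Let $F_l=\operatorname{div}(f\phi_l\nabla f)$. Then $\mathbb E_f\sum_l\|\Omega TF_l\|^2\lesssim d\ell$.

*Proof.* Expanding the divergence and using moment equivalence gives $\sum_l\|F_l\|^2\lesssim Nd^2$. For $j\ge k+2$, (A.3) gives $\sigma_j^2\lesssim1/(Nd^2)$, so these degrees contribute $O(1)$ in total. Degree $k+1$ is absent by parity.

Now let $j\le k$ and $\xi\in\mathcal H_j$, and put $h_r=\Pi_r(f^2)$. Integration by parts gives

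$$
\langle F_l,\xi\rangle=-\frac14\sum_{r=1}^{2k}(\lambda_r+\lambda_j-\lambda_k)\,\mathbb E_u[\phi_l\,\xi\,h_r].
$$

Let $\gamma_{abc}=\mathbb E[(p_ap_bp_c)(\langle u,v\rangle)]$ for independent uniform $u,v$. By (A.1), $|\gamma_{abc}|\lesssim d^{-(a+b+c)/2}$. Summing over $l$ and over an orthonormal basis of $\mathcal H_j$, the Funk–Hecke formula gives

$$
\sum_{l,\xi}\big(\mathbb E_u[\phi_l\,\xi\,h_r]\big)^2=NN_j\gamma_{kjr}\|h_r\|^2 .
$$

Also $\mathbb E_ff(u)^2f(v)^2=\frac N{N+2}\big(1+2p_k(\langle u,v\rangle)^2\big)$. Hence $\mathbb E_f\|h_r\|^2\le2N_r|\gamma_{kkr}|\lesssim d^{r/2-k}$ for $r\ge1$. The last display therefore has mean $\lesssim d^{(j-k)/2}\le1$, and $\mathbb E_f\sum_l\|\Pi_jF_l\|^2\lesssim d^2$.

Since $\|\Omega T\|^2\le1/m$, the total is $\lesssim1+d^2/m\lesssim d\ell$. ∎

*Proof of the lower bound in Theorem 2.* By Lemma 3(2), we may replace $Q$ by $\Omega$ in (C.4). Apply Lemma 5 with

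$$
\Psi(u)=\big(\phi_l(u)\,\Omega\,\partial\psi_u[\nabla f(u)]\big)_{l\le N},\qquad b=\sqrt{Nd}.
$$

Integration by parts gives $\mathbb E_uf(u)\Psi(u)=(-\Omega TF_l)_{l\le N}$. Lemmas 4–6 now yield

$$
\sum_l\mathbb E\|X_lg\|^2\prec\frac{Nd\ell}{(d\ell)^2}+\frac md\asymp\frac N{d\ell}.
$$

Insert this and (C.3) into (C.1) to obtain

$$
\mathcal R\ge d^{-o(1)}\frac N{m/\ell^2+n/(d\ell)}\ge d^{-o(1)}\min\Big\{\ell^3,\ d\ell\,\frac Nn\Big\}.
$$

Together with (C.2), this is the claimed bound. ∎

## D The decoding student

Put $\theta=\min\{1,\alpha-k\}/2$. Fix $0<\delta\le\theta/(16k+16)$. Then fix $\varepsilon>0$ small enough in terms of $\delta$ and $k$, and set $\omega=d^\varepsilon$. We write $X\lessapprox Z$ if $X\le\omega^CZ$ w.o.p., with $C$ depending only on $k$. Define

$$
\eta=\frac{\sqrt{d/n}}{a_*},\qquad
\Delta=\sqrt{N/n}+\eta\,\ell^{3/2}=\sqrt N\,\eta a_*\big(d^{-1/2}+\sqrt\ell\big).
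\tag{D.1}
$$

We construct an estimator with

$$
\|\hat f-f\|\lessapprox d^\delta\Delta .
\tag{D.2}
$$

This suffices. Indeed, projecting onto the unit ball makes the failure event negligible in expectation. Also $\Delta^2\asymp N/n+d\ell N/n$, and $\delta,\varepsilon$ are arbitrarily small. So (D.2) and (B.1) give the upper bound of Theorem 2.

If $\eta\ge d^{-\delta}$, then (B.1) already implies (D.2). We therefore assume $\eta<d^{-\delta}$, that is, $n>n_0:=d^{1+2\delta}/a_*^2$.

By adding and subtracting independent Gaussian noise, the student can split $Y$ into any fixed number of copies with independent noises and sample size $\asymp n$. We call these *fine* copies. Adding more noise gives *coarse* copies, with sample size $\asymp n_0$.

A quantity is *negligible* if it can be made $O(d^{-D})$, for any prescribed $D$, by increasing the fixed integers $J$ and $\bar r$ below. These integers do not affect the exponent $C$ in $\lessapprox$.

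### D.1 Locating the neurons up to sign

Let $J$ be a large multiple of $4$, and put $\mathcal T=\sum_ia_iu_i^{\otimes J}$. For a tensor $A$, let $F_A(u)=\langle A,u^{\otimes J}\rangle$. The kernel $\langle u,v\rangle^J$ is positive semidefinite with trace one, so $\|\Pi_jF_A\|^2\le\|A\|_F^2/N_j$. Only even degrees $j\le J$ occur. Consequently

$$
\|T^{-1}F_A\|\lesssim\|A\|_F,\qquad\langle g,T^{-1}F_A\rangle=\langle\mathcal T,A\rangle .
$$

A copy with sample size $n'$ thus yields, after adding suitable noise, a tensor

$$
\hat{\mathcal T}=\mathcal T+\sqrt{C/n'}\,\mathcal Z,
$$

where $\mathcal Z$ has independent standard Gaussian entries. Let $\|\cdot\|_{\rm inj}$ denote the supremum over products of unit vectors. A net argument gives $\|\mathcal Z\|_{\rm inj}\lesssim\sqrt d$ w.o.p.

From one coarse copy, choose $\tilde{\mathcal T}=\sum_{j\le m}\tilde a_j\tilde u_j^{\otimes J}$ to minimize $\|\tilde{\mathcal T}-\hat{\mathcal T}\|_{\rm inj}$, subject to incoherence of $(\tilde u_j)$ and $|\tilde a_j|\le\omega a_*$. Let $\mathcal I=\{j:|\tilde a_j|\ge a_*/\omega\}$.

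**Lemma 7.** W.o.p., $|\mathcal I|\ge m/\omega^3$. Moreover, after relabeling, there are signs $s_i$ such that $|\tilde u_i-s_iu_i|\le d^{-\delta/3}$ and $a_i/\tilde a_i=1+o(1)$, uniformly in $i\in\mathcal I$.

*Proof.* The true parameters are feasible w.o.p. Hence $\|\mathcal T-\tilde{\mathcal T}\|_{\rm inj}\lesssim\xi:=d^{-\delta}a_*$. For large $J$, the Gram matrix of the $u_i^{\otimes J/4}$ has norm at most $2$. So $\sum_i\langle u_i,v\rangle^{J/2}\le2$ for every unit $v$.

Let $j\in\mathcal I$. Choose $i$ maximizing $|\langle u_i,\tilde u_j\rangle|$, and put $t=\langle u_i,\tilde u_j\rangle$. Testing the difference of the tensors against $\tilde u_j^{\otimes J}$ gives $|\tilde a_j|\le2\omega a_*t^{J/2}+O(\xi)$. Thus $t^{J/2}\gtrsim\omega^{-2}$.

Next test against $u_i^{\otimes p}\otimes\tilde u_j^{\otimes(J-p)}$. Incoherence makes all other terms negligible, so

$$
a_it^{J-p}=\tilde a_jt^p+O(\xi),\qquad p\in\{J/2,\ J/2+1\}.
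$$

It follows that $|a_i-\tilde a_j|\lesssim\omega^2\xi$ and $1-t^2\lesssim\omega^3d^{-\delta}$. The matching is injective by incoherence.

Exchanging the roles of the two tensors shows that every $i$ with $|a_i|\ge2a_*/\omega$ is matched to an element of $\mathcal I$. There are at least $m/\omega^3$ such $i$, because $|a|^2\gtrsim ma_*^2$ and $\max_i|a_i|\le\omega a_*$. ∎

Given a fresh copy, form $z_i=\tilde a_i^{-1}\hat{\mathcal T}(\tilde u_i^{\otimes(J-1)},\cdot)$ for $i\in\mathcal I$. The contribution of the other neurons is $O(m\omega^2d^{-\delta(J-1)/3})$, which is negligible. The matrix $[\langle\tilde u_i,\tilde u_j\rangle^{J-1}]$ is known and $\preceq2I$. The student can therefore add noise to make the noises in the $z_i$ independent, at the cost of doubling their variance.

We call $\hat z_i=z_i/|z_i|$ a *reading*. Up to a negligible error, which we drop because $u\mapsto\psi_u$ is Lipschitz,

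$$
\hat z_i=s_iu_i(\eta_i),\qquad u_i(t)=\frac{u_i+t\gamma_i}{|u_i+t\gamma_i|}.
\tag{D.3}
$$

Here the $\gamma_i$ are i.i.d. $\mathcal N(0,I/d)$, independent of $U$ and of all earlier data. The scales $\eta_i$ are determined by $U$, $(\tilde a,\tilde u)$ and the sample size. They are $\lesssim\omega\eta$ for fine readings and $\lesssim\omega d^{-\delta}$ for coarse readings. By adding noise, the student can multiply all the $\eta_i$ by any chosen factor $r\ge1$.

### D.2 Solving the normal equations

Fix a large integer $\bar r$. For $1\le r\le\bar r$, put $c_r=(-1)^{r-1}\binom{\bar r}r$, so that $\sum_rc_r=1$.

**Lemma 8.** Let $t_0\in[d^{-O(1)},1/8]$ be deterministic, and define $u_i(t)$ by (D.3) for all $i\le m$.

1. We have $\sup_{0\le t\le t_0}|\rho(\pm u_i(t))-\rho(\pm u_i)|\prec t_0a_*$.
2. Simultaneously for all $t_1,\dots,t_m\in[0,t_0]$, the matrix with columns $\Pi(\psi_{u_i(t_i)}-\psi_{u_i})$ has norm $\prec t_0/\sqrt\ell$.
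3. If $U$ is incoherent, $|\gamma_i|\le2$ and $0\le\bar rt\le1/8$, then $\sum_rc_r\rho(\pm u_i(rt))=\rho(\pm u_i)+O(mt^{\bar r})$.

*Proof.* We may restrict to $|\gamma_i|\le2$, so that $|\dot u_i(t)|\le3$. For fixed $t$, the pair $(u_i(t),\dot u_i(t))$ has a rotation-invariant law and is independent of the other neurons.

(1) Write $\rho=TQ^{(i)}f-a_iTq_i$. The second term is $|a_i|$-Lipschitz. By Lemma 1 and (A.5), the gradient of the first at $\pm u_i(t)$ has norm $\prec\sqrt d\,a_*$. The velocity has a uniformly distributed tangent direction, so the derivative along the path is $\prec a_*$. Integrate over $t$, using Minkowski's inequality in each $L^p$.

(2) The vectors $D_i(t)=\frac d{dt}\Pi\psi_{u_i(t)}$ are i.i.d., have norm at most $3$, and have scalar second-moment matrix at most $9I/N$. Bernstein's inequality gives $\|\sum_iD_i(t)\otimes D_i(t)\|\prec1/\ell$. By Cauchy–Schwarz, the squared norm in question is at most $t_0\int_0^{t_0}\|\sum_iD_i(t)\otimes D_i(t)\|\,dt$.

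(3) The error is a finite difference of order $\bar r$, so it suffices to bound the derivative of that order by $O(m)$. We have $\rho(v)=Tf(v)-\sum_ja_j\langle\psi_v,\psi_{u_j}\rangle$, with $\sum_j|a_j|\lesssim m$. The function $Tf$ is a homogeneous polynomial of degree $k$ bounded by $1$ on the sphere, so its derivatives are bounded.

For $j\ne i$, the angle between $\pm u_i(t)$ and $u_j$ stays away from $0$ and $\pi$, so it has bounded derivatives. The angle between $u_i(t)$ and $u_i$ is

$$
\arctan\frac{t|\gamma_i^\perp|}{1+t\langle\gamma_i,u_i\rangle},
$$

where $\gamma_i^\perp$ is the component orthogonal to $u_i$. This also has bounded derivatives for $t\ge0$. Finally, (A.2) is a smooth function of the angle. ∎

Let $\rho_1=\Pi_1\rho$. This is the whole odd part of $\rho$, so (4.1) gives

$$
\rho(u_i)=0,\qquad\rho(-u_i)=-2\rho_1(u_i).
\tag{D.4}
$$

Thus the unknown signs $s_i$ matter. For $s\in\{-1,0,1\}$, put $\psi_v^s=\frac{1+s}2\psi_v+\frac{1-s}2\psi_{-v}$.

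**The regression step.** Fix one coarse reading $\hat z^{\,0}$ once and for all. The input is a set $\mathcal I'\subset\mathcal I$ with $|\mathcal I'|\ge|\mathcal I|/2$, together with guesses $\tilde s_i\in\{\pm1\}$. When $k$ is even, we also allow $\tilde s_i=0$. The input may depend on all data used so far.

Take fresh fine readings $\hat z^{\,1},\dots,\hat z^{\,\bar r}$, the $r$th with scales $r\eta_i$, and a fresh fine copy $Y'$. Set

$$
y_i=\Pi\psi^{\tilde s_i}_{\hat z_i^0},\qquad\zeta_i=\sum_rc_r\psi^{\tilde s_i}_{\hat z_i^r}.
$$

Output the solution $h\in\mathcal H_k$ of

$$
\sum_{i\in\mathcal I'}y_i\big(\langle\zeta_i,h\rangle-Y'(\zeta_i)\big)=0 .
$$

**Lemma 9.** Put $w_i=-(1-\tilde s_is_i)\rho_1(u_i)$. The solution is unique w.o.p., and

$$
\|h-f\|\lessapprox\ell\,\Big\|\sum_{i\in\mathcal I'}w_iy_i\Big\|+\Delta .
$$

*Proof.* Let $X$ be the matrix with columns $\Pi\psi^{\tilde s_i}_{s_iu_i}=\pm\Pi\psi_{u_i}$, $i\in\mathcal I'$. By Lemma 2, $\|X\|\lesssim\ell^{-1/2}$ and $\|(XX^*)^{-1}\|\lessapprox\ell$. By Lemma 8(2), the matrices with columns $y_i$ and $\Pi\zeta_i$ differ from $X$ by $\lessapprox d^{-\delta}\ell^{-1/2}$ in norm. Since $\varepsilon$ is small, $M=\sum_iy_i\otimes\Pi\zeta_i$ satisfies $\|M^{-1}\|\lessapprox\ell$. We have

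$$
M(h-f)=-\sum_iy_i\langle\zeta_i,f-g\rangle+\sum_iy_i\big(Y'(\zeta_i)-\langle\zeta_i,g\rangle\big).
$$

The last sum is conditionally Gaussian, with second moment

$$
\lesssim\frac1n\sum_{i,j}\langle y_i,y_j\rangle\langle\zeta_i,\zeta_j\rangle\lesssim\frac m{\ell n}.
$$

It contributes $\lessapprox\sqrt{N/n}$ to $\|h-f\|$.

By (D.4), $w_i=\langle\psi^{\tilde s_i}_{s_iu_i},f-g\rangle$. Given $U$ and the earlier data, the variables $\xi_i=\langle\zeta_i,f-g\rangle-w_i$ are independent. Their conditional means do not change if the same $\gamma_i$ is used for every $r$. By Lemma 8(3), these means are $O(m(\omega\eta)^{\bar r}+e^{-cd})$, which is negligible. By Lemma 8(1), $|\xi_i|\lessapprox\eta a_*$.

Burkholder's inequality now gives $\|\sum_i\xi_iy_i\|\lessapprox\sqrt m\,\eta a_*=\eta\sqrt\ell$. This contributes $\lessapprox\eta\ell^{3/2}$. ∎

### D.3 An estimate that ignores the signs

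**Lemma 10.** There is an estimator $h_0$ with $\|h_0-f\|\lessapprox d^\delta\sqrt{\ell N}\,\|\rho_1\|+\Delta$.

*Proof.* If $k=1$, then $\|\rho_1\|\ge\sigma_1\mathcal L_{\rm TE}\gtrsim\ell/\sqrt N$ w.o.p., and (B.1) suffices.

Let $k$ be even. Run the regression step with $\mathcal I'=\mathcal I$ and $\tilde s=0$. By Lemma 9, it suffices to show that w.o.p.

$$
\sup_{\xi,\phi}\Big|\sum_{i\in\mathcal I}\xi(u_i)\langle y_i,\phi\rangle\Big|\le4d^\delta\omega^2\sqrt m,
\tag{D.5}
$$

where $\xi\in\mathcal H_1$ and $\phi\in\mathcal H_k$ range over unit vectors.

Given the lines $\mathbb Ru_i$, the orientations of the $u_i$ are independent fair signs. The set $\mathcal I$ and the vectors $y_i$, indexed by the true neurons, are functions of the lines, two coarse tensors and auxiliary noise. Here we put $\mathcal I=\emptyset$ if no injective matching to the lines within distance $d^{-\delta/3}$ exists. The tensors depend on the orientations only through $a$. We remove this dependence by a change of measure.

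*A reference law.* Let $G^e$ be the Gram matrix of the even parts of the features, and put $a^0=(G^e)^{-1}(\sigma_kf(u_i))_i$. This depends only on the lines. Let $\mathbb P_0$ be the law in which both coarse tensors are generated with $a^0$ in place of $a$.

The normal equations give $G^e(a-a^0)=(\rho_1(u_i))_i$. Lemma 3(5) gives $\|\rho_1\|\prec\sqrt{d\ell}/m$. By Lemmas 2 and 3(1), $|a-a^0|^2\prec da_*^2$.

Thus, on a set of $U$ of overwhelming probability, the likelihood ratio $d\mathbb P/d\mathbb P_0$ has conditional second moment at most

$$
\exp\big(Cn_0|a-a^0|^2\big)\le\exp(\omega d^{2\delta}N).
\tag{D.6}
$$

The last step uses $N\gtrsim d^2$.

*The bound under the reference law.* Fix $1/4$-nets of the two unit spheres, with at most $9^{d+N}$ pairs in total. The supremum in (D.5) is at most twice the maximum over the nets. Let $E$ be the event that the matrix $(y_i)$ has norm at most $C/\sqrt\ell$ and that

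$$
\sum_i\xi(u_i)^2\,\mathbf 1\{|\xi(u_i)|>\log d\}\le Cd
$$

for every $\xi$ in the net.

The event $E$ holds w.o.p. under $\mathbb P$. The first condition was shown in the proof of Lemma 9. For the second, $\xi(u)$ is sub-Gaussian, so each summand $Z$ has $\mathbb Ee^{Z/8}\le1+e^{-c\log^2d}$. Chernoff's bound and a union bound apply.

On $E$, the indices with $|\xi(u_i)|>\log d$ contribute at most $C\sqrt{d/\ell}\lesssim\sqrt m$ to the sum. Under $\mathbb P_0$, given the lines and the data, the other indices form a Rademacher sum with variance at most $C\log^2d/\ell$. Hoeffding's inequality gives

$$
\mathbb P_0\big(E\text{ holds and (D.5) fails}\big)\le2\cdot9^{d+N}\exp\Big(-\frac{c\,\omega^4d^{2\delta}N}{\log^2d}\Big)\le\exp(-\omega^3d^{2\delta}N).
$$

Cauchy–Schwarz and (D.6) now prove (D.5) under $\mathbb P$. ∎

### D.4 Recovering the signs

If $\rho_1$ is small, Lemma 10 is enough. Otherwise, (D.4) lets us detect the signs.

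Take a new fine reading $\hat z$ and a new fine copy $Y''$, and put $\tau=\omega^2\eta a_*$. By Lemma 8(1) and $n^{-1/2}\le\eta a_*$, w.o.p. for all $i\in\mathcal I$,

$$
\big|\langle\psi_{\pm\hat z_i},f\rangle-Y''(\psi_{\pm\hat z_i})-\rho(\pm s_iu_i)\big|\le\tau .
\tag{D.7}
$$

The target is orthogonal to $\psi_v-(-1)^k\psi_{-v}$. By (D.4) and (D.7), the observable quantity

$$
\hat\varrho_i=\tfrac12\big|Y''(\psi_{\hat z_i})-(-1)^kY''(\psi_{-\hat z_i})\big|
$$

is therefore within $\tau$ of $|\rho_1(u_i)|$. Set $\mathcal I'=\{i\in\mathcal I:\hat\varrho_i\ge3\tau\}$.

**Case 1: $|\mathcal I'|<|\mathcal I|/2$.** At least $m/(2\omega^3)$ indices have $|\rho_1(u_i)|\le4\tau$. Lemma 2(1) gives $\|\rho_1\|\lessapprox\eta a_*$. By Lemma 10 and (D.1), the estimator $h_0$ satisfies (D.2).

**Case 2: $|\mathcal I'|\ge|\mathcal I|/2$.** On $\mathcal I'$ we have $|\rho_1(u_i)|\ge2\tau$, so Lemma 2(2) gives $\eta a_*\lessapprox\|\rho_1\|$. By (D.1), $\Delta\lessapprox d^{-\theta}\sqrt N\|\rho_1\|$. Lemma 10 then shows that $h=h_0$ satisfies

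$$
\|h-f\|\le d^{-\theta/2}\sqrt N\,\|\rho_1\| .
\tag{D.8}
$$

Given any estimate $h$ satisfying (D.8), choose $\tilde s_i\in\{\pm1\}$ to minimize $|\langle\psi_{\tilde s_i\hat z_i},h\rangle-Y''(\psi_{\tilde s_i\hat z_i})|$. Run the regression step on $\mathcal I'$, and call the result $h'$.

Let $B=\{i\in\mathcal I':\tilde s_i\ne s_i\}$, and put $x_i=|\langle\Pi\psi_{\hat z_i},h-f\rangle|$. By (D.4) and (D.7), the correct sign gives a value at most $x_i+\tau$. The wrong sign gives at least $2|\rho_1(u_i)|-x_i-\tau$. Thus, for $i\in B$, we have $|\rho_1(u_i)|\le x_i+\tau$, and so $|\rho_1(u_i)|\le2x_i$. Lemmas 2 and 8(2) give

$$
\sum_{i\in B}\rho_1(u_i)^2\lesssim\|h-f\|^2/\ell\le d^{-\theta}m\|\rho_1\|^2 .
\tag{D.9}
$$

Put $\kappa=d^{-\theta/(4k+4)}$. Then $\kappa\ge\ell^{1/4}$ and $\kappa^{2k+1}\ge d^{-\theta/2}$. Comparing (D.9) with Lemma 2(1) shows that $|B|<\kappa m$.

Since $\kappa^{1/4}\le d^{-\delta}$, Lemmas 2(2) and 8(2) show that the matrix $(y_i)_{i\in B}$ has norm $\lessapprox d^{-\delta}\ell^{-1/2}$. The vector $w$ of Lemma 9 is supported on $B$, and (D.9) gives $|w|\lesssim\ell^{-1/2}\|h-f\|$. Therefore, w.o.p.,

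$$
\|h'-f\|\le d^{-\delta/2}\|h-f\|+\omega^C\Delta .
$$

In particular, $h'$ again satisfies (D.8). Since $\Delta\ge d^{-\beta/2}$, a fixed number of iterations gives error $\lessapprox\Delta$.

This proves (D.2) in both cases and completes the proof of Theorem 2. ∎

## E The Gaussian model

*Proof of Theorem 3.* Let $f$ be uniform on the unit sphere of $\mathcal H_k$, and reveal $g$ exactly. The Gaussian feature law is invariant under every orthogonal map of $\mathcal H_k$ that fixes the other degrees. The conditional law of $f$ given $g$ is therefore invariant under those maps that fix $\Pi g$. Hence $\mathbb E[f\mid g]$ is a multiple of $\Pi g$.

With $A=\Pi Q\Pi$, we have $\Pi g=(I-A)f$ and $\|\Pi g\|\le1$. It follows that

$$
\mathcal R\ge\mathbb E\sin^2\angle(f,\Pi g)\ge\mathbb E\|Af-\langle f,Af\rangle f\|^2=\frac N{N+2}\,\mathbb E\operatorname{var}(A),
$$

where $\operatorname{var}$ denotes the empirical variance of the eigenvalues.

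Let $X$ be the $m\times N$ standard Gaussian matrix of normalized degree-$k$ feature coordinates. Let $G_0$ be the Gram matrix of the other degrees, which is independent of $X$. The Woodbury identity gives

$$
A=(I+H)^{-1},\qquad H=\sigma_k^2X^\top G_0^{-1}X .
$$

With probability tending to one, $\operatorname{tr}G_0\le2m$ and $G_0\succeq cI$. The latter follows by keeping one block of even degree $J>\alpha$. On this event, $\operatorname{tr}G_0^{-1}\asymp\operatorname{tr}G_0^{-2}\asymp m$.

Concentration of Gaussian quadratic forms and a net argument give $\|X^\top G_0^{-1}X-(\operatorname{tr}G_0^{-1})I\|\lesssim\sqrt{mN}$ with probability tending to one. All eigenvalues of $H$ are then of order $1/\ell$.

The sum of the squared off-diagonal entries of $H$ has conditional mean $\sigma_k^4N(N-1)\operatorname{tr}G_0^{-2}\asymp m$. It is a polynomial of degree four in $X$. By Gaussian hypercontractivity and the Paley–Zygmund inequality, it exceeds half its mean with probability bounded below. In that case $\operatorname{var}(H)\gtrsim m/N=1/\ell$.

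On the range of the eigenvalues of $H$, the map $x\mapsto1/(1+x)$ has slope of magnitude $\asymp\ell^2$. Thus $\operatorname{var}(A)\gtrsim\ell^3$ with probability bounded below, which proves the theorem. ∎
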